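# The Resolvable Region of Gridless Multidimensional Angle of Arrival Estimation with Arbitrary Antenna Arrays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many randomly drawn sources can be resolved from one noiseless snapshot of an arbitrary lattice array. The answer is a geometric threshold $\kappa$. Suppose that the array has $N$ antennas, with at most $N_1$ on a line and at most $N_2$ on a plane. Then $\kappa=\min\{N/2,\,2(N-N_1)\}$ for planar arrays, and $\kappa=\min\{2N/5,\,N-N_1,\,2(N-N_2)\}$ for 3D arrays. No method resolves $K>\kappa$ sources. Multilevel Toeplitz rank minimization almost surely resolves every $K<\kappa$ in the plane, and every $K\le\kappa-1$ in 3D provided that $\kappa\ge5$. No uniform sub-array is required, and in the plane the virtual array need not be enlarged. For random amplitudes and unaliased arrays, this proves a conjecture of Sánchez-Fernández, Jamali, Llorca and Tulino in the plane and disproves it in 3D.

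**Index Terms.** Multidimensional AoA, arbitrary arrays, identifiability, multilevel Toeplitz matrices, rank minimization.

## I. Introduction

A multi-antenna receiver learns the geometry of its channel from the angles of arrival (AoA) of the incoming paths. Each path contributes a steering vector indexed by a $d$-dimensional frequency, and a snapshot is a linear combination of these vectors. Practical arrays often occupy only the faces or edges of a volume. It is therefore important to know how the number of resolvable paths depends on the antenna positions.

Sánchez-Fernández, Jamali, Llorca and Tulino [1] treat an arbitrary array as a subset of a virtual uniform array and minimize the rank of a multilevel Toeplitz matrix. Their Theorem 1 asserts recovery of $K$ sources under two hypotheses: the sensing matrix satisfies an injectivity condition, and $K$ is smaller than the longest side of the virtual array. Their explicit guarantee is $K\le(S_c-d+1)/2$, where $S_c$ is the sum of the side lengths of an embedded uniform array. They conjecture that $K<N_c/2$ suffices, where $N_c$ is the size of that sub-array.

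### A. Contributions

- We locate the resolvable region of an arbitrary lattice array (Theorem 1). For $d\le2$, only $K=\kappa$ is left undecided. For $d=3$ and $\kappa\ge5$, only $K=\lfloor\kappa\rfloor$ is. In any dimension, at most $d$ values are.
- We show that the rank minimization problem of [1] attains these guarantees for $d\le3$ (Theorem 2). The condition of [1] on the virtual array is kept for $d=3$ and removed for $d\le2$.
- We decide Conjecture 1 of [1] in this setting (Corollary 1).

For the hollow cube studied in [1], the guarantee rises from 4 sources (15 conjectured) to 21, while 23 are impossible. Unlike [1], we take the amplitudes to be random as well as the frequencies. Remark 1 shows that this cannot be avoided for arbitrary arrays.

### B. Related work

For $d=1$, Wax and Ziskind [2] obtained almost sure uniqueness for $K<2N/3$. They assume that any $N$ steering vectors are independent, which thinned arrays generally violate [3].

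For uniform arrays, the bounds of [4], [5] are about $N/2^d$, and they are improved in [6]. The identifiability theorem for products of projective lines [7, Thm. 1.8], which builds on [8], gives $K<\lfloor 2N/(d+2)\rfloor$ when applied to the data together with their conjugates. Thus the uniqueness threshold is essentially known for uniform arrays. What is new here is the threshold for arbitrary geometries and its attainment by rank minimization. The rank minimization result of [9] needs $K$ to be smaller than every side of the virtual array.

For general geometries, the closest result is [10, Thm. 2.13], stated for the lattice points of a polytope. It gives $(N-N_{d-1})/(d+1)$ independent tangent spaces, where $N_{d-1}$ is the largest number of points on a hyperplane. On the configuration formed by the data and their conjugates, this bound is at most $N/(d+2)$, half the parameter count. Our converse is a count of the matroid union type studied in [11].

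The proofs use several earlier ideas.

- Lemma 4(a) is the stationarity principle of Ådlandsvik [12], in the form given by Blomenhofer and Casarotti [13]. They apply it to irreducible representations, and we apply it to a torus.
- Lemma 2 is a real version of the contact locus criterion [14], [15].
- The specialization in Appendix D follows the splitting method of [16].
- The unitary shift in Lemma 5 comes from [9], [17], and the common factor step in Lemma 3 is in the spirit of [18].

*Notation:* Vectors in $\mathbb C^\Omega$ are functions on $\Omega$, multiplied pointwise. For $B\subset\Omega$, $\mathbb C^B$ denotes the functions supported on $B$. "General" means outside a proper Zariski closed set. Dimensions of semialgebraic sets are real dimensions.

## II. Steering vectors and geometry of arbitrary arrays

### A. Measurement model

The virtual array is a box $\bar\Omega\subset\mathbb Z^d$, and the physical array is any subset $\Omega\subset\bar\Omega$ with $N$ elements. The sensing matrix $\mathbf A$ restricts functions from $\bar\Omega$ to $\Omega$. We represent a frequency $\mathbf f\in\mathbb T^d$ by $z=(e^{-2\pi\mathrm i f_1},\dots,e^{-2\pi \mathrm i f_d})$ and write
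$$\mathbf r(z)=(z^n)_{n\in\bar\Omega},\qquad \mathbf a(z)=\mathbf A\mathbf r(z).$$
These formulas make sense for all $z\in G=(\mathbb C^*)^d$. The snapshot is
$$\mathbf y=\mathbf A\mathbf s^\star,\qquad \mathbf s^\star=\sum_{k=1}^K u_k\mathbf r(z_k).\tag{1}$$

Both of the following assumptions are in force throughout.

**Assumption 1.** The differences of the points of $\Omega$ generate $\mathbb Z^d$.

**Assumption 2.** The frequencies and amplitudes have a joint density on $(\mathbb T^d\times\mathbb C)^K$.

Assumption 1 says exactly that $u\,\mathbf a(z)$ determines $(u,z)$ when $u\ne0$. Without it, even one source is aliased.

### B. The threshold of an array

Let $N_i$ be the largest number of antennas in an $i$-dimensional affine subspace, with $N_{-1}=0$. Define
$$w_c=N-N_{d-c}\quad(1\le c\le d+1),\qquad 
\kappa=\min\Big\{\frac{2N}{d+2},\ \min_{1\le c\le d}\frac{2w_c}{c}\Big\}.\tag{2}$$
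The term $c=d$ is never smaller than the first. Hence $\kappa=2N/3$ for $d=1$, and (2) reduces to the formulas of the abstract for $d=2,3$.

## III. Gridless recovery of the propagation parameters

### A. Problem statement

A *configuration* is a list of frequencies with nonzero amplitudes. We call $K$ *resolvable* if, almost surely, every configuration of at most $K$ sources that produces $\mathbf y$ is a permutation of the true one.

A matrix indexed by a box is *multilevel Toeplitz* (MLT) if its $(n,n')$ entry depends only on $n-n'$. A positive semidefinite (PSD) MLT matrix of rank $r$ is *atomic* if it equals $\sum_{l=1}^r p_l\mathbf r(\zeta_l)\mathbf r(\zeta_l)^\dagger$ for some $p_l>0$ and frequencies $\zeta_l$. Up to the ordering of the axes, problem (P.3) of [1] is
$$\min_{t,\ \mathbf s,\ \mathbf S\text{ MLT}}\operatorname{rank}\mathbf S\quad\text{s.t.}\quad
\begin{bmatrix}\mathbf S&\mathbf s\\ \mathbf s^\dagger&t\end{bmatrix}\succeq0,\quad \mathbf A\mathbf s=\mathbf y.\tag{P}$$
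To prove recovery by (P), one must exclude both competing configurations and feasible matrices that are not atomic.

### B. Main results on the resolvable region

We first state three lemmas. Let $L\subset\mathbb C^\Omega$ be the $(d+1)$-dimensional space of affine functions. For general $z_1,z_2,\ldots\in G$, put
$$P_k=P_k(z_1,\dots,z_k)=\sum_{i\le k}\mathbf a(z_i)L,\qquad \delta_k=\dim P_k-\dim P_{k-1}.$$

**Lemma 1.** *Let $h\ge0$ and $b\ge1$. If $\delta_{h+1}\le d+1-b$, then some $c\in\{b,\dots,d+1\}$ satisfies*
$$w_c\le ch+\tfrac12(c-b)(c-b+1).$$
*In particular, $\delta_1=\dots=\delta_{h+1}=d+1$ whenever*
$$w_c>ch+\tfrac12c(c-1)\quad\text{for }c=1,\dots,d+1.\tag{3}$$

*Proof.* See Appendix A. ∎

Let $\Lambda=\{\alpha+\mathrm i\ell:\ \alpha\in\mathbb C,\ \ell\text{ real linear}\}$, a real space of dimension $d+2$. Put $\mathbf x_k=u_k\mathbf a(z_k)$. The first-order variations of source $k$ form the space $\mathbf x_k\Lambda$.

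**Definition 1.** A configuration is *regular* if

1. $D=\sum_k\mathbf x_k\Lambda$ has real dimension $(d+2)K$, and
2. for every $k$, the only $\lambda\in\Lambda$ with $\mathbf x_k\lambda\Lambda\subset D$ are the real constants.

**Lemma 2.** *Suppose that almost every configuration of $K$ sources is regular. Then $K$ is resolvable, and $\mathbf y$ almost surely avoids any given semialgebraic set of dimension less than $(d+2)K$.*

*Proof.* See Appendix B. ∎

**Lemma 3.** *Consider the PSD MLT matrices of rank $r$ on an $X\times Y$ box. The union of their ranges has dimension at most $4r$. If $r<XY/2$, the union of the ranges of the non-atomic ones has dimension less than $4r$.*

*Proof.* See Appendix C. ∎

**Theorem 1.** *Let $\Omega$ be any array.*

*(a) If $K>\kappa$, then almost surely a continuum of $K$-source configurations produce $\mathbf y$.*

*(b) $K$ is resolvable in each of the following cases:*

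- *(i) $d\le2$ and $K<\kappa$;*
- *(ii) $d=3$, $\kappa\ge5$ and $K\le\kappa-1$;*
- *(iii) $d$ is arbitrary and $K<\kappa-d+1$.*

*Proof.* See Appendix D. ∎

**Theorem 2.** *Let $d\le3$ and let $K$ be as in Theorem 1(b). If $d=3$, assume that $K$ is smaller than the longest side of $\bar\Omega$. Then, almost surely, the optimal value of (P) is $K$, and every minimizer satisfies*
$$\mathbf s=\mathbf s^\star,\qquad \mathbf S=\sum_{k=1}^Kp_k\mathbf r(z_k)\mathbf r(z_k)^\dagger,\quad p_k>0.$$
*This is the only Vandermonde decomposition of $\mathbf S$ with $K$ terms.*

*Proof.* See Appendix E. ∎

**Corollary 1.** *Let $d\le2$, and let $\Omega$ contain a uniform sub-array of $N_c>2K$ antennas, at least two along each axis. Then (P) recovers the $K$ sources almost surely, for every virtual array. The corresponding statement for $d=3$ is false, however large the virtual array.*

*Proof.* For $d=1$, $\kappa\ge2N_c/3$. For $d=2$, every line misses at least half of the sub-array, so $\kappa\ge N_c/2$. In both cases Theorem 2 applies. For the uniform $4\times4\times4$ array and $K=26$, we have $N_c>2K$ but $K>\kappa=25.6$. ∎

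**Remark 1.** Theorem 1(b) cannot hold for every fixed amplitude vector. Take an L-shaped array on the two coordinate axes, and two sources with $u_1=u_2$. Exchanging the first coordinates of their frequencies leaves $\mathbf y$ unchanged, although $\kappa$ can be arbitrarily large.

**Remark 2.** A large number of antennas does not suffice by itself. For $N\ge4$, a planar array of $N-1$ collinear antennas and one further antenna has $\kappa=2$. Hence the condition $N\ge 2KC\log(2K/\epsilon)$ of [1, Thm. 2] needs an additional hypothesis on the geometry.

## IV. Application scenarios

The table compares the bounds for four deployments. The first and third are those simulated in [1].

| Array | $N$ | $\kappa$ | [1, Cor. 1] | [1, Conj. 1] | Resolvable | Not resolvable |
|---|---|---|---|---|---|---|
| Uniform $3\times6$ | 18 | 9 | $K\le4$ | $K\le8$ | $K\le8$ | $K\ge10$ |
| L-shaped, 11 per arm | 21 | 10.5 | – | – | $K\le10$ | $K\ge11$ |
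| Faces of the $4\times4\times4$ cube | 56 | 22.4 | $K\le4$ | $K\le15$ | $K\le21$ | $K\ge23$ |
| Full $4\times4\times4$ cube | 64 | 25.6 | $K\le5$ | $K\le31$ | $K\le24$ | $K\ge26$ |

Theorem 1 also gives design rules. In the plane, any $2K+1$ antennas resolve $K$ sources if every line misses more than $K/2$ of them. In 3D, for $K\ge4$, any $\lceil5(K+1)/2\rceil$ antennas do so if every line misses at least $K+1$ of them and every plane at least $(K+1)/2$.

## V. Conclusions

The number of sources that a lattice array resolves is governed by its size and by its most populated lines and planes. For $d\le 3$, Toeplitz rank minimization attains the guarantees of Theorem 1. We have not decided the boundary values of $K$ listed in Section I-A. We make no claim about the cost of solving (P), its convex relaxation, or noise.

## Appendix A. Proof of Lemma 1

Multiplying all the points by a common $z\in G$ multiplies $P_k$ by $\mathbf a(z)$. We may therefore normalize any one point to be $1$. This gives
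$$\delta_{k+1}=d+1-\dim(L\cap P_k),$$
so the $\delta_k$ are nonincreasing. We also record the following fact.

**(F)** *If $E\subset\mathbb C^\Omega$ is a proper subspace, then $\mathbf a(z)\notin E$ for general $z$. If $E$ has codimension at least 2, then $\mathbf a(z)L$ has dimension at least 2 modulo $E$ for general $z$.*

Indeed, independent functionals vanishing on $E$ give independent Laurent polynomials when evaluated at $\mathbf a(z)$. The ratio of two of them has nonzero differential, and $\mathbf a(z)L$ is spanned by $\mathbf a(z)$ and its first derivatives.

Now intersect the spaces $P_k(z_1,\dots,z_k)$ over all tuples for which their dimension is maximal. The intersection is $G$-invariant. Since $G$ acts on the coordinates by distinct characters, it equals $\mathbb C^{B_k}$ for some $B_k\subset\Omega$. By continuity, it contains every vector that lies in $P_k$ for general points.

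**Lemma 4.** *The following hold for general points.*

*(a) If $U$ is a fixed subspace and $\dim(U\cap P_k)=\dim(U\cap P_{k+1})$, then $U\cap P_k\subset\mathbb C^{B_k}$.*

*(b) If $L\cap P_k\subset\mathbb C^{B_k}$ and $c=d+1-\delta_{k+1}\ge1$, then $w_c\le\sum_{i\le k}(\delta_i-\delta_{k+1})$.*

*Proof.* (a) Both $U\cap P_k(z_1,\dots,z_k)$ and $U\cap P_k(z_2,\dots,z_{k+1})$ equal $U\cap P_{k+1}$. Repeating this exchange $k$ times replaces all the points. So $U\cap P_k$ does not depend on the general points, and hence lies in $\mathbb C^{B_k}$.

(b) The space $L\cap\mathbb C^{B_k}=L\cap P_k$ has dimension $c$. Thus $\Omega\setminus B_k$ lies in an affine subspace of dimension $d-c$ (it is empty if $c=d+1$), and $|B_k|\ge w_c$.

Modulo $\mathbb C^{B_k}$, each $\mathbf a(z_i)L$ has dimension $\delta_{k+1}$, and $\mathbf a(z_{k+1})L$ meets $P_k$ trivially. By symmetry, these $k+1$ spaces are independent modulo $\mathbb C^{B_k}$. Therefore $|B_k|=\dim P_k-k\delta_{k+1}$. ∎

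To prove Lemma 1, take the least $k\ge h$ with $\delta_{k+1}=\delta_{k+2}$, and put $c=d+1-\delta_{k+1}\ge b$. Apply Lemma 4 with $U=L$. In the sum in (b), the first $h$ terms are at most $c$. The remaining terms are distinct positive integers not exceeding $c-b$. This gives the stated bound, and (3) comes from $b=1$. ∎

## Appendix B. Proof of Lemma 2

We use three standard facts [19].

- Semialgebraic maps do not increase dimension.
- A semialgebraic subset of a manifold either has interior, or is a null set of lower dimension.
- A semialgebraic relation over an open set has a semialgebraic selection, which is $C^1$ on a dense open subset.

Let $\Phi(\theta)=\sum_k\mathbf x_k$, where $\theta$ denotes the configuration. At regular points $\Phi$ is an immersion, so the image of any nonempty open set has dimension $(d+2)K$. Hence the preimage of a semialgebraic set of smaller dimension is null. This proves the second claim.

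In particular, $\mathbf y$ is almost surely not produced by fewer than $K$ sources, nor by an irregular configuration. Suppose that $K$ is not resolvable. Then, on some open set of regular $\theta$, there is a $C^1$ map $\theta\mapsto\theta'=(\mathbf x'_l)_l$ such that $\theta'$ is regular, $\Phi(\theta')=\Phi(\theta)$, and $\theta'$ is not a permutation of $\theta$. By the chain rule and equality of dimensions, $D(\theta')=D(\theta)$.

Replace one $\mathbf x_k$ by $\tau\mathbf x_k$, with $\tau$ real and near 1. This does not change $D$, so $\mathbf x'_l(\tau)\Lambda\subset D$ for all such $\tau$. Write $\partial_\tau\mathbf x'_l=\mathbf x'_l\lambda_l$ at $\tau=1$, with $\lambda_l\in\Lambda$. Differentiating the inclusion gives $\mathbf x'_l\lambda_l\Lambda\subset D$, so $\lambda_l\in\mathbb R$ by regularity.

Differentiating $\Phi(\theta)=\Phi(\theta')$ now gives $\mathbf x_k=\sum_l\lambda_l\mathbf x'_l$. Thus the $\mathbf x_k$ and the $\mathbf x'_l$ are two bases of one real space $E$.

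Write $\mathbf x'_l=\sum_km_{lk}\mathbf x_k$, with real $C^1$ coefficients. Varying source $k$ alone shows that $\mathbf x_k\Lambda\subset\mathbf x'_l\Lambda+E$ whenever $m_{lk}\neq0$. Modulo $E$, the spaces $\mathbf x_k\Lambda$ are independent and have dimension $d+1$, while $\mathbf x'_l\Lambda$ has dimension at most $d+1$.

So each row of the invertible matrix $(m_{lk})$ has exactly one nonzero entry. Since $\sum\mathbf x'_l=\sum\mathbf x_k$, these entries equal 1. By Assumption 1, $\theta'$ is a permutation of $\theta$, a contradiction. ∎

## Appendix C. Proof of Lemma 3

Write a PSD MLT matrix as a Gram matrix, $S_{nn'}=\langle v_n,v_{n'}\rangle$, where the $v_n$ span a space $H$. Translating indices inside the box preserves inner products.

When a sub-box grows one layer at a time in a fixed direction, the rank increments are nonincreasing. Indeed, modulo its predecessors, layer $t+1$ has at most the dimension it has modulo layers $1,\dots,t$. By translation, this is the increment of layer $t$.

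Let the box be $Q\times\{0,\dots,Z-1\}$. For a sub-box $C\subset Q$, let $H_C$ be the span of the $v_{n,t}$ with $n\in C$. Call $\mathbf S$ *flat over $C$* if those with $t\le Z-2$ already span $H_C$.

**Lemma 5.** *Suppose that $\mathbf S$ is flat over $Q$, and over each box obtained from $Q$ by deleting its last layer in one direction. This holds, in particular, if $\operatorname{rank}\mathbf S<Z$. Then*
$$\mathbf S=\sum_i\mathbf S_i\otimes\mathbf r_Z(\zeta_i)\mathbf r_Z(\zeta_i)^\dagger,$$
*where $\mathbf r_Z(\zeta)=(\zeta^t)_{0\le t<Z}$, $|\zeta_i|=1$, the $\mathbf S_i$ are nonzero PSD MLT matrices on $Q$, and $\sum_i\operatorname{rank}\mathbf S_i=\operatorname{rank}\mathbf S$.*

*Proof.* If the rank is less than $Z$, the last of the $Z$ nonincreasing increments is zero, over every $C$.

By flatness over $Q$, the rule $v_{n,t}\mapsto v_{n,t+1}$ defines a unitary $W$ on $H$. Let $\zeta_i$ be its distinct eigenvalues and $\Pi_i$ its spectral projections. The Gram matrices $\mathbf S_i$ of $(\Pi_iv_{n,0})_{n\in Q}$ give the decomposition, and $\operatorname{rank}\mathbf S_i=\dim\Pi_iH$.

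Let $C$ be $Q$ without its last layer in some direction. By flatness, $H_C$ is $W$-invariant, and the isometric shift $H_C\to H$ in that direction commutes with $W$. It therefore commutes with each $\Pi_i$, which is a polynomial in $W$. Hence $\mathbf S_i$ is MLT. ∎

One-level PSD Toeplitz matrices are atomic, by the Carathéodory–Fejér theorem. So a two-level matrix that satisfies the hypothesis of Lemma 5 is atomic.

We turn to Lemma 3. The ranges of atomic matrices depend on $4r$ real parameters, and if $r\ge XY/2$ the whole space has dimension at most $4r$. It thus suffices to treat a non-atomic $\mathbf S$ with $r<XY/2$.

*Step 1: the kernel as a space of polynomials.* Let $V$ consist of the polynomials $\sum q_nx^{n_1}y^{n_2}$, supported in the box, with $\sum q_nv_n=0$. The range of $\mathbf S$ is the annihilator of $V$. Multiplication by $x$ or $y$ preserves membership in $V$ as long as the support stays in the box. Put
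$$V_m=\{q\in V:\deg_xq<m\},\quad r_m=mY-\dim V_m,\quad F=\mathbb C(y),\quad k_m=\dim_FFV_m.$$
Here $r_m$ is the rank on the $m\times Y$ sub-box.

The leading coefficients, with respect to $y$, of the elements of $V_m$ of $y$-degree $0,1,\dots,Y-1$ span an increasing chain of spaces. Choose elements whose leading coefficients form a basis adapted to this chain. They are independent over $F$, and by division every element of $V_m$ is a $\mathbb C[y]$-combination of them. Hence $k_m$ is the dimension of the space of coefficients of $y^{Y-1}$ in $V_m$. In particular,
$$\mathbf S\text{ is flat over }\{0,\dots,m-1\}\iff k_m=m.\tag{4}$$

*Step 2: a common factor.* Fix the largest $m\in\{1,\dots,X\}$ with $k_m\le k_{m-1}+1$. Put $k=k_m$ and $e=m-k$. From $X\ge k_X\ge k+2(X-m)$ we obtain
$$X-m\le e,\qquad X\le2e+k.\tag{5}$$
If $k=0$, then $r\ge r_m=eY\ge XY/2$. So $k\ge1$.

Let $M\ne0$ be a finite-dimensional $F$-subspace of $F[x]$, with set of degrees $\Delta$. The degrees in $M+xM$ include $\Delta\cup(\Delta+1)$, so $\dim(M+xM)\ge\dim M+1$. If equality holds, then $\Delta$ is an interval, and every element of $M+xM$ of degree at most $\max\Delta$ lies in $M$. Starting from $p\in M$ of least degree, we get $M=pF[x]_{<\dim M}$.

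Apply this to $M=FV_{m-1}$, noting that $M+xM\subset FV_m$; if $M=0$, then $k=1$. In either case,
$$FV_m=pF[x]_{<k},\qquad FV_{m-1}=pF[x]_{<k-1}.\tag{6}$$
Choose $p$ primitive in $\mathbb C[y][x]$, and let $g=\deg_yp$. Since $V_m\neq V_{m-1}$, we have $\deg_xp=e$. By Gauss's lemma, $g<Y$ and $V_m=pV'$, with $V'$ supported in the $k\times(Y-g)$ box.

The space $V'$ is the kernel of the PSD MLT Gram matrix $\mathbf S'$ of the vectors $\sum_np_nv_{n+n'}$, with $n'$ in that box. By (6), (4) applied to $\mathbf S'$, and Lemma 5, $\mathbf S'$ is atomic. Hence $V'$ consists of the polynomials that vanish at $\rho=\operatorname{rank}\mathbf S'$ points of the torus, and
$$r_m=eY+kg+\rho.\tag{7}$$
If $e=0$, then $m=X$ and $p$ is constant, so $\mathbf S$ would be atomic. Thus $e\ge1$.

*Step 3: counting parameters.* Conjugating and reversing the coefficients preserves $V_m$, because $\mathbf S$ is Hermitian and MLT. So $p^*=x^ey^g\,\bar p(1/x,1/y)$ also satisfies the first identity in (6), and $p^*\in Fp$. Primitivity and $\deg_yp^*\le g$ make the factor a constant, which has modulus one. After rescaling, $p^*=p$.

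Up to real multiples, $p$ therefore depends on $(e+1)(g+1)-1\le eY+g$ real parameters. The $\rho$ points add $2\rho$ more, and together they determine $V_m$.

Let $\phi=r_m-r_{m-1}$. Since $V_e=0$ and the increments are nonincreasing, $r_m\ge eY+k\phi$. By (5) and $r<XY/2$, it follows that $2\phi<Y$.

The coefficients of $x^{m-1}$ in $V_m$ form a space of dimension $Y-\phi$. Hence $\sum_{i=0}^{X-m}x^iV_m\subset V$ has codimension at most $r_m+e\phi$ among the polynomials supported in the box. This space is determined by $V_m$, and it annihilates the range of $\mathbf S$.

For each of the finitely many values of the integer parameters, the ranges thus lie in a semialgebraic set of dimension at most
$$eY+g+2\rho+2(r_m+e\phi)<2(eY+kg+\rho)+2r_m=4r_m\le4r,$$
where we used (7). ∎

## Appendix D. Proof of Theorem 1

### 1) Converse

We claim that the differential of $\Phi$ is nowhere injective. This is clear if $(d+2)K>2N$.

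Otherwise $cK>2w_c$ for some $c\le d$. Take an affine subspace of dimension $d-c$ containing $N_{d-c}$ antennas. The real affine functions $\varphi$ that vanish on it form a space of dimension $c$. The variations $\sum_k\mathrm i\varphi_k\mathbf x_k$ depend on $cK$ real parameters and are supported on $w_c$ antennas. So a nontrivial one vanishes.

The analytic map $\Phi$ has maximal rank on an open set of full measure. By the constant rank theorem, its fibres there have positive dimension. This proves (a).

### 2) Reduction to one complex configuration

By Lemma 2, it remains to show that almost every configuration is regular. We complexify through $\mathbf x\mapsto(\mathbf x,\bar{\mathbf x})\in\mathbb C^\Omega\oplus\mathbb C^\Omega$. Then $\Lambda$ and $\mathbf x_k\Lambda$ become
$$\Lambda_{\mathbb C}=\{(\alpha+\ell,\ \beta-\ell)\},\qquad
T_k=\{(\mathbf a(z_k)(\alpha+u_k\ell),\ \mathbf a(z_k^{-1})(\beta-v_k\ell))\},$$
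where $\alpha,\beta\in\mathbb C$, $\ell$ is complex linear, and $v_k=\bar u_k$. Now let $z_k\in G$ and $u_k,v_k\in\mathbb C$ be independent variables, and consider two conditions.

- **(R1)** $T=\sum_kT_k$ has dimension $(d+2)K$.
- **(R2)** If $\lambda\in\Lambda_{\mathbb C}$ and $(u_K\mathbf a(z_K),v_K\mathbf a(z_K^{-1}))\,\lambda\,\Lambda_{\mathbb C}\subset T$, then $\lambda\in\mathbb C(1,1)$.

Together they say that a homogeneous linear system has only the zero solution. Its unknowns are $\lambda$, taken in a fixed complement of $\mathbb C(1,1)$, and the coefficients that express in $T$ the product with each basis vector of $\Lambda_{\mathbb C}$. Its entries are polynomial in $z^{\pm1},u,v$.

A nonzero polynomial of this kind vanishes only on a null subset of $\{|z|=1,\ v=\bar u\}$. By symmetry among the sources, it is thus enough to verify (R1) and (R2) at one complex point.

We take the $z_k$ general and $(u_K,v_K)=(1,1)$. We give the sources in a set $I$ the values $(u_k,v_k)=(1,0)$, and those in a disjoint set $J$ the values $(0,1)$. Then
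$$T_k=\mathbf a(z_k)L\oplus\mathbb C\mathbf a(z_k^{-1})\ \ (k\in I),\qquad T_k=\mathbb C\mathbf a(z_k)\oplus\mathbf a(z_k^{-1})L\ \ (k\in J).$$

The following condition implies both (R1) and (R2).

- **(R3)** The spaces $T_1,\dots,T_{K-1}$, each of dimension $d+2$, and $U=\mathbf a(z_K)L\oplus\mathbf a(z_K^{-1})L$ are independent.

Indeed, (R3) gives (R1) and $T\cap U=T_K$. Let $\lambda=(\alpha+\ell,\beta-\ell)$ satisfy the inclusion in (R2). Multiplying by $(1,0)\in\Lambda_{\mathbb C}$ gives $(\mathbf a(z_K)(\alpha+\ell),0)\in T_K$, so $\ell=0$. Multiplying by $(\ell',-\ell')$ then gives $\alpha=\beta$.

From now on, $h=\lfloor K/2\rfloor$.

### 3) The basic case

Suppose that
$$\delta_{h+1}=d+1\quad\text{and}\quad N\ge K+d(h+1).\tag{8}$$
Take $|I|=h$ and $|J|=K-1-h\le h$. Each of the two components then involves at most $h+1$ spaces $\mathbf a(\cdot)L$, which are independent. By (F), the remaining single steering vectors are independent modulo these. So (R3) holds.

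For $K=1$, (8) is immediate. For $K\ge2$, it follows from (3) in these cases.

- *$d=1$ and $K<\kappa$.* Here $N\ge K+h+1>2h+1$.
- *$d\ge2$ and $K<\kappa-d+1$.* For $c\le d$ we have $w_c>c(K+d-1)/2$. Moreover, $2N>(d+2)(K+d-1)$, and the right side is at least both $(d+1)(K+d)$ and $(d+2)K+2d$.
- *$d=2$ and $K=2h+1<\kappa$.* Here $w_1>h$ and $N\ge4h+3$.
- *$d=3$ and $5\le K=2h+1\le\kappa-1$.* Here $w_1>h$, $w_2>2h+1$ and $N\ge5h+5>4h+6$.

Deleting a source preserves regularity, so in (ii) we may assume $K=\lfloor\kappa\rfloor-1\ge4$. Only even $K$ remains, for $d=2$ and $d=3$.

### 4) Even $K$ for 3D arrays

Here $K=2h$, $h\ge2$, $w_1>h$, $w_2>2h$ and $N\ge5h+3$. Condition (3) with $h-1$ in place of $h$ gives $\delta_h=4$. Lemma 1 with $b=2$ gives $\delta_{h+1}\ge3$. If $\delta_{h+1}=4$, then (8) holds, so assume $\delta_{h+1}=3$.

Then $L\cap P_h$ is a line, and by (F) it is not the line of constants. Its linear part defines a symmetric rational map $\eta:G^h\dashrightarrow\mathbb P^2$.

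This map is not constant. Suppose that it were, with value $[\ell_0]$, and put $U_0=\operatorname{span}\{1,\ell_0\}$. Since $\dim P_{h+1}=4h+3<N$, (F) gives $1\notin P_{h+1}$. Hence
$$U_0\cap P_{h+1}=U_0\cap P_h=L\cap P_h.$$
Lemma 4 would then give $w_1\le h$, which is false.

Take $|I|=|J|=h-1$, give source $K-1$ the values $(1,1)$, and write $z=z_{K-1}$. Consider a linear relation among the spaces in (R3). In each component, the $h-1$ single steering vectors are independent modulo the rest, because $(4h+3)+(h-1)\le N$. Their coefficients therefore vanish, and the term from $T_{K-1}$ satisfies
$$\alpha+\ell\in P_h(z_I/z,\ z_K/z),\qquad \beta-\ell\in P_h(z/z_J,\ z/z_K).$$

If $\ell\ne0$, then $\eta(z_I/z,z_K/z)=\eta(z/z_J,z/z_K)$. This fails for general points. Indeed, the right side does not involve $z_I$, the set $I$ is nonempty, and a nonconstant symmetric map depends on each of its arguments.

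So $\ell=0$, and hence $\alpha=\beta=0$. Since $\delta_h=4$, the whole relation is trivial. This proves (R3).

### 5) Even $K$ for planar arrays

Here $K=2h$, $w_1>h$ and $N\ge4h+1$. By (3) with $h-1$ in place of $h$, $\delta_h=3$. The *Hessian* of a functional $\gamma$ on $\mathbb C^\Omega$ is the form $(\ell,\ell')\mapsto\gamma(\ell\ell')$ on the two-dimensional space of linear functions.

**Lemma 6.** *For general points, some functional vanishing on $L+P_{h-1}$ has nonsingular Hessian.*

*Proof.* Let $\mathcal H_k$ be the space of Hessians of the functionals vanishing on $L+P_k$. If a fixed $\ell$ lies in their common kernel for general points, then $\ell L\subset L+P_k$. By normalization and symmetry,
$$\ell P_{k+1}\subset P_{k+1}.\tag{9}$$
Suppose that the lemma fails. The singular binary forms make up a smooth conic, which contains no line, so $\dim\mathcal H_{h-1}\le1$.

*First suppose that $\mathcal H_{h-1}$ does not depend on the points.* Then (9) holds with $k=h-1$ and some fixed $\ell\neq0$. So $P_h$ is the direct sum of its restrictions to the level sets of $\ell$. These sets are collinear; call their sizes $\nu_i$.

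By (3) for $d=1$ and by (F), the restrictions have dimensions $\min\{\nu_i,2h\}$. Hence
$$3h=\sum_i\min\{\nu_i,2h\}.$$
Since $N>3h$, some $\nu_i$ exceeds $2h$. The other level sets then contain exactly $h$ antennas in total, which contradicts $w_1>h$.

*Otherwise $\mathcal H_{h-1}$ is a line that varies with the points*, and $h\ge2$. The space $\mathcal H_h$ lies in both $\mathcal H_{h-1}(z_1,\dots,z_{h-1})$ and $\mathcal H_{h-1}(z_2,\dots,z_h)$. If it were nonzero, the exchange argument of Lemma 4(a) would make $\mathcal H_{h-1}$ constant. So $\mathcal H_h=0$.

By (9), $P_{h+1}$ is invariant under multiplication by all linear functions. These generate the algebra $\mathbb C^\Omega$, and $\mathbf a(z_1)$ is invertible in it, so $P_{h+1}=\mathbb C^\Omega$. Thus $4h+1\le N\le3h+3$, which forces $h=2$ and $N=9$.

Now $\mathcal H_0$ contains infinitely many non-proportional rank-one forms, so it has dimension 3. The space $L_2$ of functions of degree at most two on $\Omega$ therefore has dimension 6. On the other hand,
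$$\dim(L_2+P_1)=\dim(L+P_1)+\dim\mathcal H_1\le7.$$
This contradicts (F) with $E=L_2$. ∎

Take $|I|=h$ and $|J|=h-1$, and normalize $z_K=1$. In the second component, the spaces
$$L,\qquad \mathbf a(z_k^{-1})L\ \ (k\in J),\qquad \mathbb C\mathbf a(z_k^{-1})\ \ (k\in I)\tag{10}$$
are independent, by $\delta_h=3$, $4h\le N$ and (F). So in any sum of elements of the $T_k$ whose second component vanishes, the term from $T_K$ has $\ell=0$. The first component then involves $h$ spaces $\mathbf a(\cdot)L$ and $h$ single vectors, which are again independent. This proves (R1).

The functionals vanishing on the first two groups in (10) form a space of dimension $N-3h\ge h+1$. By Lemma 6, the Hessian determinant is a nonzero polynomial on it. Impose the $h$ conditions $\gamma(\mathbf a(z_k^{-1}))=0$, $k\in I$, one at a time.

At each step the current space has dimension at least 2, so the condition runs through infinitely many hyperplanes as $z_k$ varies. The determinant vanishes identically on only finitely many of them. Hence some $\gamma$ vanishes on all of (10) and has nonsingular Hessian.

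Let $\lambda=(\alpha+\ell,\beta-\ell)$ satisfy the inclusion in (R2). Applying $\gamma$ to the second component gives $\gamma(\ell\ell')=0$ for all $\ell'$, so $\ell=0$.

If $\alpha\ne\beta$, then $(\ell',0)\in T$ for all $\ell'$. By the argument for (R1), this gives $L\subset E+\mathbb C1$, where
$$E=\sum_{k\in I}\mathbf a(z_k)L+\sum_{k\in J}\mathbb C\mathbf a(z_k).$$
But $\dim E\le4h-1\le N-2$, and undoing the normalization contradicts (F). So (R2) holds, and (b) is proved. ∎

## Appendix E. Proof of Theorem 2

By Appendix D, both conclusions of Lemma 2 hold. The triple $t=\sum_k|u_k|^2$, $\mathbf s=\mathbf s^\star$, $\mathbf S=\sum_k\mathbf r(z_k)\mathbf r(z_k)^\dagger$ is feasible. So every minimizer has rank $r\le K$. The semidefinite constraint places $\mathbf s$ in the range of $\mathbf S$.

We show that, almost surely, every minimizer is atomic.

- *$d=1$.* This is the Carathéodory–Fejér theorem.
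- *$d=2$.* We have $r\le K<N/2\le|\bar\Omega|/2$. By Lemma 3, a non-atomic minimizer would place $\mathbf y$ in a fixed semialgebraic set of dimension less than $4K$. This has probability zero.
- *$d=3$.* Apply Lemma 5 along the longest side. Then $\mathbf s=\sum_i\mathbf w_i\otimes\mathbf r_Z(\zeta_i)$, where $\mathbf w_i$ lies in the range of a two-level matrix $\mathbf S_i$ of rank $r_i\ge1$, and $\sum_ir_i\le K$. By Lemma 3, for given $r_i$ such vectors form a set of dimension at most $\sum_i(4r_i+1)$. This is less than $5K$ unless there are $K$ terms, all of rank one. Almost surely only that case occurs. A PSD MLT matrix of rank one is atomic, because each shift acts on it as a scalar of modulus one. So $\mathbf S$ is atomic.

Finally, any Vandermonde decomposition of $\mathbf S$ with at most $K$ terms expresses $\mathbf s$, and hence $\mathbf y$, through the corresponding steering vectors. By Theorem 1(b), these frequencies and amplitudes are the true ones. Therefore $r=K$ and $\mathbf s=\mathbf s^\star$. The vectors $\mathbf r(z_k)$ are then independent, so $\mathbf S$ determines the weights $p_k$. ∎
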